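# A Short Regret Analysis of Block Low-Rank Preconditioning with a Shared Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-diagonal Adagrad becomes much cheaper to store when all its blocks are sketched in one low-dimensional subspace. Yen, Duvvuri, Dhillon, and Hsieh showed that the resulting method has $\mathcal O(\sqrt T)$ regret. Their analysis uses a two-sided comparison with exact Adagrad, two imported regret lemmas, and the quasi-optimality of a tensor decomposition. We give a self-contained proof that needs none of these tools. It rests on splitting the matrix discarded in each round into a positive semidefinite part and a traceless off-diagonal part. We obtain the stated constants in both the regret bound and the escaped-mass bound, without the additional terms left by the original derivations. The printed regret bound omits a diameter factor that appears in its own proof. We restore this factor and show that the bound is false without it.

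## 1 Introduction

Full-matrix Adagrad [4] preconditions each gradient by the inverse square root of $\sum_t g_tg_t^\top$. Since this matrix is usually too large to store, several methods replace it by a low-rank sketch plus a multiple of the identity, called the escaped mass [5, 12]. Yen et al. [13] apply this idea to the diagonal blocks of the matrix and make all the sketches use the same basis. Their main guarantee has two parts. Theorem 1 of [13] bounds the regret in terms of the escaped masses, and Theorem 2 bounds the escaped masses in terms of the gradients.

Sharing the basis creates a difficulty. When a single matrix is truncated in its own eigenbasis, the discarded part is positive semidefinite. The sketch then stays below the true matrix, and the error is controlled by a telescoping trace [8]. A shared basis need not consist of eigenvectors of any block, so the discarded part can be indefinite and both conclusions can fail.

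We resolve this with two observations: a) the discarded matrix is positive semidefinite apart from an off-diagonal part, which has zero trace and is controlled by the quantity that the basis minimizes; b) one quadratic matrix inequality controls both terms of the regret recursion, so no round-by-round comparison with exact Adagrad is needed. Each observation takes a few lines to prove, and together they give both theorems.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For symmetric matrices, $X\succeq Y$ means that $X-Y$ is positive semidefinite. For $X\succeq0$, we write $\|z\|_X^2=z^\top Xz$ and denote the pseudoinverse by $X^+$. A superscript $(i)$ indexes blocks, and we drop it in statements about a single block.

## 2 Proposed Analysis

Let $\mathcal K\subset\mathbb R^{mb}$ be compact and convex, with Euclidean diameter $D>0$. In round $t$, the learner plays $\theta_t\in\mathcal K$ and receives a subgradient $g_t$ of a convex loss $f_t$ at $\theta_t$. Its performance is measured by

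$$
\mathrm{Regret}_T=\sum_{t=1}^Tf_t(\theta_t)-\min_{\theta\in\mathcal K}\sum_{t=1}^Tf_t(\theta).
$$

We split $g_t$ into blocks $g_t^{(1)},\dots,g_t^{(m)}\in\mathbb R^b$ and set $H_T^{(i)}=\sum_{t=1}^Tg_t^{(i)}(g_t^{(i)})^\top$.

### 2.1 The Shared-Basis Algorithm

Algorithm 1 of [13] maintains a sketch $S_t^{(i)}$ and an escaped mass $\rho_t^{(i)}$ for each block, both initially zero. In round $t$, it forms

$$
M_t^{(i)}=S_{t-1}^{(i)}+g_t^{(i)}(g_t^{(i)})^\top,\qquad A_t=\sum_{i=1}^m(M_t^{(i)})^2 .
$$

The shared basis $B_t\in\mathbb R^{b\times k}$ consists of $k$ leading orthonormal eigenvectors of $A_t$, with $B_0=0$. Let $P_t=B_tB_t^\top$ and $Q_t=I-P_t$. Each block is updated by

$$
S_t=P_tM_tP_t-\sigma_tP_t,\qquad \rho_t=\rho_{t-1}+\|M_t-S_t\|,\qquad X_t=(S_t+\rho_tI)^{1/2},\tag{1}
$$

where $\sigma_t$ is the smallest eigenvalue of $B_t^\top M_tB_t$. By induction, $M_t\succeq0$, $\sigma_t\ge0$, and $S_t\succeq0$. In the notation of [13], $S_t$ is $B_tR_tB_t^\top$.

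Let $\mathbf X_t$ be the block-diagonal matrix with blocks $X_t^{(i)}$, so that $\mathbf X_0=0$. The next iterate is

$$
\theta_{t+1}\in\arg\min_{\theta\in\mathcal K}\big\|\theta-(\theta_t-\eta\mathbf X_t^+g_t)\big\|_{\mathbf X_t}.\tag{2}
$$

Feasibility is left implicit in [13]. Whenever the unprojected step used there lies in $\mathcal K$, it satisfies (2), so that case is included. As in the original analysis, we take the numerical damping $\epsilon$ to be zero.

### 2.2 Structure of the Discarded Matrix

Fix a block and let $E_t=M_t-S_t$ be the matrix discarded in round $t$. Since $S_t-S_{t-1}=g_tg_t^\top-E_t$, we have

$$
\sum_{t=1}^TE_t=H_T-S_T\tag{3}
$$

and

$$
X_t^2-X_{t-1}^2=g_tg_t^\top+\|E_t\|I-E_t\succeq g_tg_t^\top.\tag{4}
$$

**What does sharing the basis cost?** The only obstruction to $E_t\succeq0$ is the off-diagonal block $C_t=Q_tM_tP_t$.

**Lemma 1** *In every block and every round,*

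$$
\operatorname{Tr}E_t\ge0\qquad\text{and}\qquad\|E_t\|\le\operatorname{Tr}E_t+\|C_t\|.
$$

The traces telescope by (3), so the additional cost of sharing is at most $\sum_t\|C_t\|$.

**Why is a one-sided inequality enough?** A regret bound must pay for the change of metric and for the gradient step. By the next lemma, (4) lets us charge both to the increase of $\operatorname{Tr}X_t$.

**Lemma 2** *Suppose that $X,Y\succeq0$ and $X^2-Y^2\succeq gg^\top$. Then $g$ lies in the range of $X$, and*

$$
X-Y\succeq0,\qquad g^\top X^+g\le2\operatorname{Tr}(X-Y).
$$

### 2.3 Regret Bound Analysis

We number the two theorems as in [13]. Appendices 5.1–5.4 contain the entire proof, including both lemmas.

**Theorem 1** *With $\eta=D/\sqrt2$, the algorithm satisfies*

$$
\mathrm{Regret}_T\le\sqrt2D\sum_{i=1}^m\Big(\operatorname{Tr}\big((H_T^{(i)})^{1/2}\big)+b\,(\rho_T^{(i)})^{1/2}\Big).
$$

**Theorem 2** *The escaped masses satisfy*

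$$
\sum_{i=1}^m(\rho_T^{(i)})^{1/2}\le(3m^3)^{1/4}\Big(\sum_{i=1}^m\operatorname{Tr}H_T^{(i)}\Big)^{1/2}.
$$

*In particular, if $\eta=D/\sqrt2$ and $\|g_t\|\le G$ for all $t$, then*

$$
\mathrm{Regret}_T\le\sqrt2\,DG\big(\sqrt{mb}+b(3m^3)^{1/4}\big)\sqrt T .
$$

Theorem 1 is printed in [13] with no factor $D$ in its second term:

$$
\mathrm{Regret}_T\le\sqrt2D\sum_i\operatorname{Tr}\big((H_T^{(i)})^{1/2}\big)+\sqrt2\,b\sum_i(\rho_T^{(i)})^{1/2}.\tag{5}
$$

The proof given there ends with coefficient $2Db$ on that term, together with a further additive constant. Our Theorem 1 implies that conclusion for every $D$, and it implies (5) for $D\le1$. The following result, proved in Appendix 5.5, shows that the correction is necessary.

**Proposition 1** *There are $m,b,k$, a set $\mathcal K$, and a starting point such that, for every constant step size $\eta>0$, some run of (1)–(2) on linear losses violates (5).*

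Our proof of Theorem 1 holds for arbitrary orthonormal bases $B_t$. For $m\ge2$, our proof of Theorem 2 needs only that the new basis fits $A_t$ at least as well as the old one. Appendix 5.6 verifies this for the single warm-started subspace iteration used in the experiments of [13].

### 2.4 Comparison with Other Proofs

The only earlier proof of these theorems that we know is the original one. Table 1 lists what replaces each of its steps. Beyond basic matrix algebra, we use only Cauchy–Schwarz, the projection inequality for convex sets, and the variational property of leading eigenvectors.

Table 1: Ingredients of the two proofs.

| Step | Yen et al. [13] | This paper |
|---|---|---|
| Relation to $H_t$ | Two-sided matrix bound, transferred to square roots and their inverses | Inequality (4) and a trace at time $T$ |
| Regret decomposition | Imported lemma, with three terms bounded separately | One telescoping recursion |
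| Gradient term | Comparison with exact Adagrad and a second imported lemma | Lemma 2 |
| Escaped mass | Two error sequences, a third-order tensor, and quasi-optimality of the higher-order SVD | Lemma 1 and $\operatorname{Tr}(Q_tA_t)\le\operatorname{Tr}(Q_{t-1}A_t)$ |

The shorter route also loses less. The derivation of Theorem 2 in [13, Eq. (18)] ends with an additional term $\sum_i(\operatorname{Tr}H_T^{(i)})^{1/2}$, whereas ours reaches the inequality as stated.

## 3 Related Work

**Adaptive regularization.** The regret recursion is the standard one of Duchi, Hazan, and Singer [4], and the trace inequality in Lemma 2 is a form of the one they derive from concavity. Gupta, Koren, and Singer [7] simplified the analysis of exact Adagrad using the be-the-leader lemma and operator monotonicity. Pseudoinverse updates are treated in [1]. The conclusions of Lemma 2 are thus known, and we read them off a single inequality. The eigenvector argument for monotonicity of the square root is classical (see [2, Chapter V] for background). The last step in the proof of Theorem 1 is an elementary substitute for McCarthy's trace subadditivity [10].

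**Frequent directions.** The underlying sketch is frequent directions [6], and identity (3) is the starting point of Liberty's short analysis [8]. Adding back the escaped mass appears in [9, 3]. Feinberg et al. [5] use it to prove the single-block counterpart of Theorem 1, with a smaller coefficient on the escaped mass. Yang et al. [12] remove the dimension factor by passing to a primal-dual algorithm. These sketches all discard positive semidefinite matrices, and Lemma 1 is what carries the trace argument over to a shared basis. The idea of using the previous round's approximation as a competitor comes from [13], where it is applied to tensors.

## 4 Conclusions

The guarantees for shared-basis Adagrad follow from two telescoping traces. The trace of the preconditioner pays for the regret. The trace of the discarded matrix pays for the escaped mass, apart from an off-diagonal block that the choice of basis controls directly.

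## Limitation

We do not improve the order of the bounds in $m$ or $b$, and we do not revisit the conditional spectral refinement in [13, Appendix 6.8]. Like the original analysis, ours does not cover momentum, exponential averaging, or grafting.

## 5 Appendix

### 5.1 Proof of Lemma 1

Expanding $M_t=(P_t+Q_t)M_t(P_t+Q_t)$ gives

$$
E_t=(\sigma_tP_t+Q_tM_tQ_t)+(C_t+C_t^\top).
$$

The second summand is block off-diagonal with respect to $P_t,Q_t$, so it has trace zero and norm $\|C_t\|$. The first is positive semidefinite, so its norm is at most its trace, which equals $\operatorname{Tr}E_t$. Both claims follow. ∎

### 5.2 Proof of Lemma 2

If $Xv=0$, the hypothesis forces $g^\top v=0$. Hence $g$ is in the range of $X$. With $\Delta=X-Y$, the hypothesis reads

$$
X\Delta+\Delta X\succeq\Delta^2+gg^\top .
$$

Testing this on a unit eigenvector $v$ of $\Delta$ with eigenvalue $\lambda$ gives $2\lambda\,v^\top Xv\ge\lambda^2$, which rules out $\lambda<0$. Taking instead the trace against $X^+\succeq0$ gives

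$$
g^\top X^+g\le2\operatorname{Tr}(XX^+\Delta)\le2\operatorname{Tr}\Delta,
$$

because $XX^+\preceq I$ and $\Delta\succeq0$. ∎

### 5.3 Proof of Theorem 1

Fix $\theta_*\in\mathcal K$, and put $z_t=\theta_t-\theta_*$ and $\Delta_t=\mathbf X_t-\mathbf X_{t-1}$. By (4), Lemma 2 applies in every block. The projection (2) does not increase the $\mathbf X_t$-distance to $\theta_*$, so

$$
\begin{aligned}
\|z_{t+1}\|_{\mathbf X_t}^2
&\le\|z_t-\eta\mathbf X_t^+g_t\|_{\mathbf X_t}^2\\
&=\|z_t\|_{\mathbf X_{t-1}}^2-2\eta\,g_t^\top z_t+z_t^\top\Delta_tz_t+\eta^2g_t^\top\mathbf X_t^+g_t\\
&\le\|z_t\|_{\mathbf X_{t-1}}^2-2\eta\,g_t^\top z_t+(D^2+2\eta^2)\operatorname{Tr}\Delta_t .
\end{aligned}
$$

Summing over $t$ and using $f_t(\theta_t)-f_t(\theta_*)\le g_t^\top z_t$, we obtain

$$
\mathrm{Regret}_T\le\frac{D^2+2\eta^2}{2\eta}\operatorname{Tr}\mathbf X_T=\sqrt2D\sum_i\operatorname{Tr}X_T^{(i)}.
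$$

Now fix a block and let $N=X_T^2-H_T$. Then $N\succeq0$ by (4), while (3) and Lemma 1 give $\operatorname{Tr}N=b\rho_T-\sum_t\operatorname{Tr}E_t\le b\rho_T$. In an orthonormal eigenbasis of $H_T$,

$$
\operatorname{Tr}X_T\le\sum_{j=1}^b\sqrt{(X_T^2)_{jj}}\le\sum_{j=1}^b\Big(\sqrt{(H_T)_{jj}}+\sqrt{N_{jj}}\Big)\le\operatorname{Tr}(H_T^{1/2})+b\sqrt{\rho_T},
$$

where the last step is Cauchy–Schwarz. ∎

For damping $\epsilon>0$, keep $X_0=0$ and replace $\rho_t$ by $\rho_t+\epsilon$ for $t\ge1$. The inequality in (4) persists, so the same proof gives Theorem 1 with $\rho_T+\epsilon$ in place of $\rho_T$.

### 5.4 Proof of Theorem 2

Since $P_t$ projects onto $k$ leading eigenvectors of $A_t$,

$$
\operatorname{Tr}(Q_tA_t)\le\operatorname{Tr}(Q_{t-1}A_t).\tag{6}
$$

For any orthogonal projector $Q$, we have $\operatorname{Tr}(QA_t)=\sum_i\|QM_t^{(i)}\|_F^2$. Since $Q_{t-1}S_{t-1}^{(i)}=0$, (6) gives

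$$
\sum_i\|C_t^{(i)}\|^2\le\sum_i\|Q_tM_t^{(i)}\|_F^2\le\sum_i\|Q_{t-1}g_t^{(i)}(g_t^{(i)})^\top\|_F^2\le\|g_t\|^4 .
$$

Thus $\sum_i\|C_t^{(i)}\|\le\sqrt m\,\|g_t\|^2$. Put $\Gamma=\sum_i\operatorname{Tr}H_T^{(i)}=\sum_t\|g_t\|^2$. By Lemma 1 and (3),

$$
\sum_i\rho_T^{(i)}\le\sum_{i,t}\operatorname{Tr}E_t^{(i)}+\sum_{i,t}\|C_t^{(i)}\|\le\Gamma+\sqrt m\,\Gamma.\tag{7}
$$

For $m\ge2$, we have $1+\sqrt m\le\sqrt{3m}$. For $m=1$, the eigenvectors of $A_t=M_t^2$ are eigenvectors of $M_t\succeq0$, so $C_t=0$ and $\rho_T\le\Gamma$. In both cases,

$$
\sum_i(\rho_T^{(i)})^{1/2}\le\Big(m\sum_i\rho_T^{(i)}\Big)^{1/2}\le(3m^3)^{1/4}\,\Gamma^{1/2}.
$$

The regret bound follows from Theorem 1, since $\sum_i\operatorname{Tr}((H_T^{(i)})^{1/2})\le\sqrt{mb\,\Gamma}$ and $\Gamma\le G^2T$. ∎

### 5.5 Proof of Proposition 1

This example only justifies the correction to (5), and the proofs above do not depend on it.

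Let $b=4$, $k=2$, $n=360^4$, and $m=n+2$. Call the last two blocks the *anchor* and the *driver*. Let $\mathcal K$ consist of the points that vanish on these two blocks and satisfy

$$
\theta^{(i)}=x_ie_4\quad(i\le n),\qquad x_i\ge0,\qquad\sum_ix_i\le r,
$$

where $r$ is chosen below. Then $\sqrt2D=2r$. Start at $\theta_1=0$ and use the losses $f_t(\theta)=g_t^\top\theta$. Since $0\in\mathcal K$, the regret is at least the total loss. In each round, one block receives a nonzero gradient. We resolve ties in (2) by leaving coordinates of zero weight unchanged.

**Large steps.** Suppose $\eta\ge5r$. Give block 1 the gradients $-e_4,e_4,-e_4,\dots$ for 18 rounds. No mass escapes, and step $t$ has length $\eta/\sqrt t>r$ before projection. Hence $x_1$ alternates between $0$ and $r$. The regret is $9r$, while the right side of (5) is $2r\sqrt{18}<9r$.

**Other steps.** Suppose $\eta<5r$. First give the anchor $2e_3$. Its sketch remains $4e_3e_3^\top$ and keeps $e_3$ in the shared subspace throughout. Every sketch below annihilates $e_4$, so gradients orthogonal to $e_4$ leave the projected iterate unchanged.

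When the shared subspace is $\operatorname{span}(v,e_3)$ for a unit vector $v\perp e_3$, we can *erase* a sketch $svv^\top$ by giving its block $\sqrt s\,e_3$. That block then has $M_t=sP_t$ and $S_t=0$, and the other sketches are unchanged.

Fix a small $\gamma\in(0,1/2)$ and perform the following stages for $i=1,\dots,n$.

1. Give block $i$ the gradient $e_1$, creating the sketch $e_1e_1^\top$. Then give it $-\gamma e_4$ until $x_i=r$. Each of these rounds leaves the sketches unchanged and adds $\gamma^2$ to $\rho^{(i)}$. The $j$th step has length $\eta/\sqrt j$ before projection, so the number $J$ of rounds is finite and independent of $\gamma$. Their total loss is at least $-J\gamma r$.

2. Let $\phi=\arcsin(n^{-1/2})$ and repeat the following $n$ times. Write the sketch of block $i$ as $suu^\top$, with $u$ a unit vector in $\operatorname{span}(e_1,e_2)$. Let $v,w$ be the rotations of $u$ in this plane by $\phi,2\phi$. Give the driver $\sqrt s\,w$. Then
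$$
A_t=16e_3e_3^\top+s^2(uu^\top+ww^\top),
$$
whose leading two-dimensional eigenspace is $\operatorname{span}(v,e_3)$. The sketches of block $i$ and the driver both become $s(1-1/n)vv^\top$. Applying $E_t^{(i)}$ to a unit vector of the plane orthogonal to $v$ shows that $\|E_t^{(i)}\|\ge s/\sqrt n$. Erase the driver's sketch. Throughout these repetitions $s\ge(1-1/n)^n\ge1/4$, so at the end $\rho^{(i)}\ge\sqrt n/4$.

3. Give block $i$ the gradient $\gamma e_4$ until $x_i=0$. Since $\gamma^2<s$, the sketches are unchanged. If $\rho$ is the block's escaped mass at the start of this stage, the $j$th step has length $\eta\gamma/\sqrt{\rho+j\gamma^2}$ before projection. The stage therefore takes $\mathcal O(1/\gamma)$ rounds as $\gamma\to0$. A step from $x$ to $x'$ has loss $\gamma x\ge\sqrt\rho\,(x^2-x'^2)/(2\eta)$, so the stage has total loss at least
$$
\frac{\sqrt\rho\,r^2}{2\eta}\ge\frac{n^{1/4}r}{20}=18r.
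$$
Finally, erase the sketch of block $i$.

Choose $\gamma$ so small that $J\gamma\le1$ and the gradients $\pm\gamma e_4$ contribute at most $1$ to each $\operatorname{Tr}H_T^{(i)}$. The regret is then at least $17nr$. The driver has $\operatorname{Tr}H_T\le2n^2$, and every other block has $\operatorname{Tr}H_T\le4$. Since $b=4$,

$$
\sum_i\operatorname{Tr}\big((H_T^{(i)})^{1/2}\big)\le2\sum_i(\operatorname{Tr}H_T^{(i)})^{1/2}\le2\sqrt2\,n+4(n+1)\le8n .
$$

By Theorem 2, the second term of (5) is at most a number $c_n$ independent of $r$ and $\eta$. The right side of (5) is thus at most $16nr+c_n$, and any $r>c_n/n$ gives a violation. ∎

### 5.6 Warm-Started Subspace Iteration

For $m\ge2$, the choice of basis enters our proofs only through (6), which is automatic at $t=1$. We show that (6) also holds when $B_t$ is obtained from $B_{t-1}$ by any number of steps $B'=\mathrm{QR}(A_tB)$, where $\mathrm{QR}$ returns the orthonormal $b\times k$ factor. The argument uses the known interpretation of subspace iteration as alternating least squares (see [11]).

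Let $W=[M_t^{(1)},\dots,M_t^{(m)}]$, so that $A_t=WW^\top$. Let $\Pi$ be the orthogonal projector onto the range of $W^\top B$. The columns of $W\Pi$ lie in the range of $A_tB$, and hence in that of $B'$. The rows of $BB^\top W$ lie in the range of $\Pi$. Since orthogonal projection gives the nearest point of a subspace,

$$
\|W-B'B'^\top W\|_F\le\|W-W\Pi\|_F\le\|W-BB^\top W\|_F .
$$

Squaring and iterating gives (6). Both theorems therefore hold for this implementation when $m\ge2$. When $m=1$, Theorem 1 is unchanged, and (7) gives Theorem 2 with $\sqrt2$ in place of $3^{1/4}$.
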